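# One Exact Row Turns Outliers into Erasures in Euclidean Distance Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured robust *Euclidean Distance Geometry* (EDG) assumes a central node whose distances to all other nodes are exact. This paper asks how much robustness that one row can provide. We allow arbitrarily many outliers, chosen with full knowledge of the other nodes, and assume only that the position of the central node retains some randomness. We show that, almost surely, every set of measurements that is uniquely realizable together with the central row, and is not realizable in a lower dimension, is free of outliers. For generic points, outliers therefore cost exactly as much as missing entries: recovery in $\mathbb R^d$ is possible if and only if the graph of correct measurements is generically globally rigid in $\mathbb R^{d-1}$. In the plane, we reach this limit in polynomial time on every graph. For anchor-target measurements, we give sharp outlier thresholds and polynomial-time algorithms in every fixed dimension. We also prove stability under small dense noise.

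## 1 Introduction

Recovering points from pairwise distances is a basic task in sensor localization and molecular conformation. A measurement can fail in two ways. It can be missing (an *erasure*), or it can be wrong without being marked as such (an *outlier*). As in coding theory, one worst-case outlier costs two erasures, since the data can be placed halfway between two valid configurations.

Kundu, Tasissa and Cai [1] study a model with an exact anchor-anchor block $\mathbf E$, a corrupted anchor-target block $\mathbf F$, and no target-target distances. They also assume that one row of $\mathbf F$, belonging to a *central node*, is exact. This row serves to map a Gram block back to a distance block. It does not enter their outlier tolerance, which is a fraction of order $1/((d+2)\mu^2\kappa^2)$, where $\mu$ and $\kappa$ are the incoherence and condition number of the distance matrix.

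This raises a natural question: *how many outliers can the central row itself correct?* If the outliers may depend on the exact position of the central node, the factor of two remains. However, an error on a link between two other nodes usually has no reason to depend on that position. This is true even of highly coherent errors, such as mirror images created by a wall. We show that any continuous uncertainty about this one position removes the factor of two, on every measurement graph and in every dimension $d\ge2$.

The difficulty is that the central row does not simply select from a finite list of candidates. At the recovery limit, the correct measurements alone can form a flexible framework, with a number of degrees of freedom linear in the number of nodes. A forged framework could bend in order to follow the central row. We rule this out by a continuation argument.

**Related work.** Berger, Kleinberg and Leighton [2] enumerate the configurations consistent with a complete distance matrix when the corrupted fraction of each row is bounded below one half. Localization against malicious anchors likewise requires a correct majority [3]. Recent approximation schemes minimize the number of violated distances in fixed dimension [4, 5], but the minimizer need not be the truth when outliers dominate. Redundant rigidity can expose outliers that are not crafted to be mutually consistent [6].

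The closest idea is that of Čapkun, Rasmussen, Čagalj and Srivastava [7], who check a claimed location against hidden base stations. In coding theory, a short secret selects the correct message from a decoded list [8, 9]. In our setting no other position is known and there is no finite list. Generic configurations can also be recovered from unlabeled distances without gross errors [10, 11].

Our use of parity is inspired by the mod 2 degree arguments of [12, 13]. Our planar algorithm adapts the lattice method of Connelly, Gortler and Theran [14], who treat points on a line that are all random, without outliers. Here only one point is random, so a different analysis is needed. It uses branch points of angle functions, as in [15], and Wronskians, as in [16, 17].

**Main contributions.**

- We give a certificate that almost surely accepts no outlier, for any configuration (Theorem 1). For generic configurations, it succeeds whenever recovery would be possible with the outlier locations known (Theorem 2). It is stable under noise (Theorem 5).
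- With $m$ anchors besides the central node, each target can have $m-d$ outliers if $\mathbf E$ is exact, and $\lfloor (m-d)/2\rfloor$ if $\mathbf E$ is missing (Theorem 3). Both numbers are sharp, and are at least twice the worst-case limits.
- In the plane, we recover arbitrary distinct points in polynomial time whenever the correct measurements form a 2-connected graph (Theorem 4). One correct Hamiltonian cycle suffices. Without the random node, the problem is NP-hard already for wheels with no outliers [18].

## 2 Preliminaries

**Notation.** Throughout, $d\ge2$, $N\ge d+1$ and $[N]=\{1,\dots,N\}$. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A graph is *generically globally rigid* in $\mathbb R^k$ if its edge lengths determine every generic configuration in $\mathbb R^k$ up to isometry.

**Structured measurements.** There are $N$ ordinary nodes $\mathbf P=[\mathbf p_1,\dots,\mathbf p_N]$ and a central node $\mathbf c$ in $\mathbb R^d$. Write $D_{ij}=\|\mathbf p_i-\mathbf p_j\|^2$. We observe the central row
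$$\mathbf r=\mathbf r(\mathbf c),\qquad r_i=\|\mathbf p_i-\mathbf c\|^2,$$
and a real number $y_e$ for each pair $e$ in a set $\Omega\subseteq\binom{[N]}2$. The *clean graph* on $[N]$ has edge set
$$\Gamma=\{e\in\Omega:\ y_e=D_e\}.$$
The other measured pairs are outliers. The decoder knows none of $\mathbf P$, $\mathbf c$ and $\Gamma$.

We call the central node *hidden* if $\mathbf P$ and $\mathbf y$ are fixed first, and $\mathbf c$ is then drawn from a distribution with a density. The density may depend on $\mathbf P$ and $\mathbf y$, and may be supported on an arbitrarily small ball. All probabilities refer to $\mathbf c$.

In the *anchor-target model*, the ordinary nodes consist of $m\ge d$ anchors and $n$ targets. Unlike [1], we do not count the central node as an anchor. All of the $m\times n$ block $\mathbf F$ is measured, and no target-target pair is.

**Gram completions.** Place the central node at the origin. The true Gram matrix is $X^\star_{ij}=\langle\mathbf p_i-\mathbf c,\mathbf p_j-\mathbf c\rangle$. For $H\subseteq\Omega$, consider matrices indexed by the nodes that $H$ covers, and define
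$$\mathcal X_H(\mathbf y,\mathbf r)=\Big\{\mathbf X\succeq0:\ \operatorname{rank}\mathbf X\le d,\ \ X_{ii}=r_i,\ \ X_{ij}=\tfrac12(r_i+r_j-y_{ij})\text{ for }ij\in H\Big\}.$$
We say that $\mathbf y$ is *flat* on $H$ if $(y_e)_{e\in H}$ are the squared edge lengths of some configuration in $\mathbb R^{d-1}$. Flatness does not involve $\mathbf r$.

**Definition 1 (certificate).** The data $(\mathbf y,\mathbf r)$ form a *certificate* on $H$ if $\mathcal X_H(\mathbf y,\mathbf r)$ has exactly one element and $\mathbf y$ is not flat on $H$.

## 3 Proposed approach

The general decoder looks for a certificate and ignores all other measurements, however many there are.

> **Algorithm 1: Certified recovery.**
> *Phase I.* Find $H\subseteq\Omega$ that covers $[N]$ and carries a certificate. If there is none, report failure.
> *Phase II.* Factor the element of $\mathcal X_H(\mathbf y,\mathbf r)$ as $\hat{\mathbf P}^\top\hat{\mathbf P}$ and output $\hat{\mathbf P}\in\mathbb R^{d\times N}$.

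We give efficient procedures in two settings.

**Anchor-target measurements.** Suppose that $d$ nodes $i\in I$ have been placed at linearly independent points $\mathbf q_i$. To *laterate* a node $v$ from $I$, solve
$$\langle\mathbf q,\mathbf q_i\rangle=\tfrac12(r_v+r_i-y_{iv}),\qquad i\in I,$$
and place $v$ at $\mathbf q$ only if $\|\mathbf q\|^2=r_v$.

If $\mathbf E$ is missing, we need a starting point. Let $\nu=\binom{d+1}2+1$. A *seed* consists of a set $I$ of $d$ anchors and a set $J$ of $\nu$ targets. Fix $i_0\in I$, and for $j\in J$ set
$$\mathbf b_j=\tfrac12(r_i+r_j-y_{ij})_{i\in I},\qquad \mathbf u_j=(y_{ij}-y_{i_0j})_{i\in I\setminus\{i_0\}}.$$
The seed *passes* if both of the following hold.

- **(S1)** The matrices $\mathbf b_j\mathbf b_j^\top$ span the symmetric $d\times d$ matrices, and the linear equations $\mathbf b_j^\top\mathbf W\mathbf b_j=r_j$ have a solution $\mathbf W\succ0$ with $\operatorname{diag}(\mathbf W^{-1})=(r_i)_{i\in I}$.
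- **(S2)** The $\nu\times\nu$ matrix whose $j$-th row lists $y_{i_0j}$ and all monomials of degree at most two in $\mathbf u_j$ is nonsingular.

The equations in (S1) are the diagonal of the Nyström identity $\mathbf C=\mathbf B^\top\mathbf A^{-1}\mathbf B$ used in [1], read as equations for the unknown anchor Gram block $\mathbf A$.

> **Algorithm 2: Recovery without the anchor block.**
> 1. Split the targets into blocks of size $2^{d+1}\nu$, the last possibly smaller.
> 2. For each $I$, test all seeds with $J$ inside one block. If one passes, place $I$ by factoring $\mathbf W^{-1}$ and laterate every target from $I$. Keep the first $I$ that places at least $dm$ targets.
> 3. Laterate all anchors, then all targets, then all anchors, each time trying every set of $d$ placed nodes of the other type.

**Planar measurements.** Let $d=2$. For $e=uv\in\Omega$, set
$$a_e=r_u+r_v-y_e,\qquad \Delta_e=4r_ur_v-a_e^2 .$$
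When $\Delta_e>0$, the measurement claims that $e$ subtends the angle $\theta_e=\arg(a_e+\mathrm i\sqrt{\Delta_e})\in(0,\pi)$ at the central node. Around a clean cycle, these angles have a signed sum in $2\pi\mathbb Z$.

> **Algorithm 3: Planar recovery.**
> 1. Discard the pairs with $\Delta_e\le0$. For a large integer $S$, compute integers $n_e$ within $1$ of $S\theta_e/2\pi$.
> 2. Apply LLL reduction [19] to the lattice $\{(\mathbf k,\,k_0,\,\sum_e k_en_e-Sk_0): k_e,k_0\in\mathbb Z\}$.
> 3. Let $\mathcal Z$ be the span of the $\mathbf k$-parts of the short basis vectors. Read off the clean edges and the signs of their angles from $\mathcal Z$, and add the angles along a spanning tree.

The parameters and the last step are specified in the proof of Theorem 4.

**Computational complexity.** Being a certificate is a semialgebraic condition, so Algorithm 1 is a finite procedure, but it searches exponentially many sets. Algorithm 2 uses $O_d(mn^d)$ arithmetic operations and square roots. Algorithm 3 has polynomial bit complexity.

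**Limitations.** Our guarantees need a hidden central node, which the guarantee in [1] does not. We give no efficient algorithm for general graphs when $d\ge3$. Algorithm 3 needs polynomially many bits of precision, and the constants in Theorem 5 are not explicit.

### 3.1 Theoretical results

The central node is hidden in all statements below. The first result makes no assumption on the points or the outliers.

**Theorem 1 (certificates contain no outliers).** *For every $\mathbf P$, $\Omega$ and $\mathbf y$, the following holds for all $\mathbf c$ outside the zero set of a nonzero polynomial. If $(\mathbf y,\mathbf r(\mathbf c))$ is a certificate on $H\subseteq\Omega$, then $H\subseteq\Gamma$, and its completion is the corresponding submatrix of $\mathbf X^\star$.*

The proof treats one vector $(y_e)_{e\in H}$ at a time. It therefore also applies when each pair comes with a finite list of candidate values, for example when distances are unlabeled and mixed with spurious values.

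**Theorem 2 (outliers are erasures).** *Let $\mathbf P$ be generic.*

1. *If $\Gamma$ is generically globally rigid in $\mathbb R^{d-1}$, then Algorithm 1 almost surely recovers the configuration up to isometry.*
2. *Otherwise, almost surely a noncongruent configuration has the same central row and the same distances on $\Gamma$. Thus the data do not determine the configuration even if $\Gamma$ is revealed.*

For $d=2$, the condition says that $\Gamma$ is 2-connected. For $d=3$, it says that $\Gamma$ is 3-connected and redundantly rigid in the plane [20].

**Theorem 3 (anchor-target thresholds).**

1. *Suppose that $\mathbf E$ is known exactly and any $d$ anchors are affinely independent. Almost surely, lateration from all sets of $d$ anchors places every target with at most $m-d$ outliers, and misplaces none.*
2. *Suppose that $\mathbf E$ is missing, $\mathbf P$ is generic, and $n\ge2^{d+1}dm$. If each column of $\mathbf F$ has at most $(m-d)/2$ outliers and each row has at least $d$ clean entries, then Algorithm 2 almost surely recovers the configuration.*

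*Neither column bound, nor the row bound, can be improved, even for erasures.*

**Theorem 4 (polynomial time in the plane).** *Let $d=2$ and let $L\ge N$ be a given integer. Suppose that:*

- *the $\mathbf p_i$ lie in the unit disc, and $D_{ij}\ge2^{-L}$ for $i\ne j$;*
- *$y_e\in[2^{-L},4]$ for all $e\in\Omega$, and $|y_e-D_e|\ge2^{-L}$ for every outlier;*
- *$\mathbf c$ has a density on the unit disc bounded by $2^L$.*

*Then Algorithm 3 reads the data to $\operatorname{poly}(L)$ bits and runs in time $\operatorname{poly}(L)$. With probability at least $1-2^{-L}$, it finds exactly the edges that lie on cycles of $\Gamma$. On the same event, if $\Gamma$ is 2-connected, it recovers every point to within $2^{-L}$, up to a common isometry.*

With noisy data, certificates need a margin. A *library* $\mathcal K$ assigns to each $H\subseteq\Omega$ covering $[N]$ a compact semialgebraic set $\mathcal K_H\subset\mathbb R^H\times\mathbb R^N$ of certificates. The *$\eta$-tolerant decoder* outputs the completion of any library element within $\eta$ of the corresponding observations in the $\ell_\infty$ norm.

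**Theorem 5 (stability).** *For each library there are $C,\gamma>0$ with the following property. Let $\eta\in(0,1]$, let the $\mathbf p_i$ lie in the unit ball, let $\mathbf y$ be arbitrary, and let $\mathbf c$ have a density on the unit ball bounded by $\Lambda$. Perturb each entry of $\mathbf y$ and $\mathbf r$ by at most $\eta$, possibly depending on $\mathbf c$. With probability at least $1-C\Lambda\eta^\gamma$, every possible output of the $\eta$-tolerant decoder satisfies*
$$\|\hat{\mathbf X}-\mathbf X^\star\|_2\le C\eta^\gamma .$$

An output exists whenever the unperturbed clean data lie in $\mathcal K_\Gamma$. Every semialgebraic set is an increasing union of compact semialgebraic sets. Hence, in the setting of Theorem 2(1), a large enough library makes this event as likely as desired.

## 4 Examples

The following examples show that the hypotheses are needed.

**An exposed central node.** Let $\mathbf P$ be generic, and let the outliers depend on $\mathbf c$. Take the hyperplane through $\mathbf c$ and $d-1$ anchors. Reflecting one target in it preserves $\mathbf E$ and $\mathbf r$, and changes $m-d+1$ entries of $\mathbf F$. Reporting half of these entries from each configuration makes the two indistinguishable.

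If $\mathbf E$ is missing, reflect half of the remaining anchors together with half of the targets. Each column changes in at most $\lceil(m-d+1)/2\rceil$ entries, which can again be split in half. The tolerable numbers of outliers per target compare as follows.

| | Exposed central node | Hidden central node (Theorem 3) |
|---|---|---|
| $\mathbf E$ exact | at most $\lfloor(m-d)/2\rfloor$ | $m-d$ |
| $\mathbf E$ missing | at most $\lfloor(m-d)/4\rfloor$ | $\lfloor(m-d)/2\rfloor$ |

**Consistency on a good graph is not enough.** Let $d=3$ and $H=K_{3,4}$, which is generically globally rigid in the plane. We use a version of Dixon's classical mechanism. Take $\mathbf y$ from three points $(0,0,z_i)$, with distinct $z_i>0$, and four points $(\mathbf x_j,0)$. These lengths are preserved when each $\mathbf x_j$ rotates about the origin, and under $z_i^2\mapsto z_i^2+s$, $\|\mathbf x_j\|^2\mapsto\|\mathbf x_j\|^2-s$.

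Put the central node at $(\rho,0,h)$ with $\rho h\ne0$. The derivatives of the first three entries of $\mathbf r$ in $\rho,h,s$ span the same space as the independent vectors $(1)_i$, $(z_i)_i$, $(1/z_i)_i$. If no $\mathbf x_j$ is on the first axis, the rotations control the other four entries. So an open set of central rows is consistent with $\mathbf y$. For almost every nearby $\mathbf P$, all twelve values are outliers, yet they are consistent with $\mathbf r(\mathbf c)$ for an open set of $\mathbf c$.

**Flat data can be forged.** Let $d=3$, let $\mathbf P$ consist of 17 distinct points on the horizontal unit circle, and let $\mathbf P'=2\mathbf P$. For $h>2$, the central row of $\mathbf P$ from $(\mathbf x,h)$ equals that of $\mathbf P'$ from
$$\Big(\mathbf x/2,\ \sqrt{h^2+\tfrac34\|\mathbf x\|^2-3}\Big).$$
Index the points by $\mathbb Z_{17}$. Report distances from $\mathbf P$ for index differences $\pm1,\pm2,\pm3$, and from $\mathbf P'$ for $\pm4,\pm8,\pm12$. Each graph contains the cube of a Hamiltonian path. It therefore determines its configuration, because a point in the plane of a triangle is determined by its distances to the vertices. No decoder is almost surely correct for both. Thus Theorem 1 needs non-flatness, and Theorem 2 does not extend to all configurations.

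## 5 Conclusion

One exact row, measured from a position that the outliers do not anticipate exactly, makes robust EDG solvable for generic points precisely when the corresponding completion problem is. The limit is reached efficiently in the plane, and the sharp per-target thresholds are reached efficiently in the anchor-target model. Explicit stability exponents, and efficient certification for broader classes of graphs in three dimensions, remain open.

## A Proofs

We use the following published facts.

- **(F1)** [21, Ch. 2] First-order definable sets over $\mathbb R$ are semialgebraic. A semialgebraic set with empty interior, such as the graph of a semialgebraic function, lies in the zero set of a nonzero polynomial.
- **(F2)** [21, §9.5] Near each of its points, a real algebraic set of dimension at most one consists of that point and an even number of half-branches.
- **(F3)** (Łojasiewicz; [21, §2.6]) If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\le C|f|^\gamma$ for some $C,\gamma>0$.
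- **(F4)** [22, 23] Fix a box and a degree bound, and let $f$ be a nonzero polynomial. The points of the box within $\rho$ of $\{f=0\}$ have volume $O(\rho)$. If $f$ has coefficient norm $A$, the points with $|f|\le\epsilon A$ have volume $O(\epsilon^\gamma)$ for a fixed $\gamma>0$.
- **(F5)** [24] If a real function satisfies $|f^{(j)}|\ge\lambda$ on an interval, with $j\ge1$, then $\{|f|\le\epsilon\}$ has measure at most $2j(\epsilon/\lambda)^{1/j}$ there.

### A.1 Technical lemmas

#### A.1.1 Continuation of certificates

**Lemma 1.** *Let $\mathcal C\subset\mathbb R\times\mathbb R^k$ be a real algebraic set whose projection $\pi$ to $\mathbb R$ has finite fibers. Let $\mathcal C_+$ be open and closed in $\mathcal C$, with $\pi|_{\mathcal C_+}$ proper. If $\mathcal C_+$ has exactly one point over each $t$ in some open interval, then $\pi(\mathcal C_+)=\mathbb R$.*

*Proof.* Let $n(t)$ count the points of $\mathcal C_+$ over $t$, and fix $t_0$. Finite fibers give $\dim\mathcal C\le1$. Since $\mathcal C_+$ is open in $\mathcal C$, (F2) shows that an even number of its half-branches leave the points over $t_0$. On each, $\pi$ is semialgebraic and finite-to-one, hence strictly monotone after shrinking. By properness, these half-branches contain all points of $\mathcal C_+$ over $t\ne t_0$ close to $t_0$.

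So $n$ is constant just to the left and just to the right of $t_0$, and $n(t_0^-)+n(t_0^+)$ is even. The parity of $n(t_0^+)$ is therefore locally constant in $t_0$, and by hypothesis it is odd everywhere. In particular, there is a point over every $t_0$. ∎

**Lemma 2.** *If $(\mathbf y,\mathbf r(\mathbf c))$ is a certificate on $H$ for all $\mathbf c$ in an open ball, then $y_e=D_e$ for all $e\in H$.*

*Proof.* Fix $uv\in H$. We move the central node from the center $\mathbf c_0$ of the ball onto $\mathbf p_u$, by setting $\mathbf c(t)=(1-t)\mathbf c_0+t\mathbf p_u$.

For $t$ near $0$, the unique completion $\mathbf X(t)$ is semialgebraic in $t$. By (F1), each entry satisfies a nonzero polynomial equation $f_{ij}(t,X_{ij})=0$. Divide out all factors $t-a$ with $a\in\mathbb R$, and pass to a subinterval avoiding these values $a$. The equations still hold there, and now $f_{ij}(t,\cdot)\not\equiv0$ for every real $t$.

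Let $\mathcal C$ be the set of pairs $(t,\mathbf X)$, with $t\in\mathbb R$ and $\mathbf X$ real symmetric, such that:

- $\operatorname{rank}\mathbf X\le d$;
- $\mathbf X$ satisfies the linear constraints defining $\mathcal X_H(\mathbf y,\mathbf r(\mathbf c(t)))$;
- $f_{ij}(t,X_{ij})=0$ for all $i,j$.

This is a real algebraic set with finite fibers. Let $\mathcal C_+$ be its part with $\mathbf X\succeq0$. This part is closed, and has exactly one point over each $t$ in the subinterval. It is proper over $\mathbb R$ because $|X_{ij}|\le\sqrt{r_ir_j}$.

Every matrix in $\mathcal C_+$ has rank exactly $d$. Indeed, $X_{ii}+X_{jj}-2X_{ij}=y_{ij}$ on $H$ for every $t$, so a smaller rank would make $\mathbf y$ flat. Nearby matrices in $\mathcal C$ thus have $d$ positive eigenvalues and rank at most $d$, so they are positive semidefinite. Hence $\mathcal C_+$ is open in $\mathcal C$.

By Lemma 1, there is a point $(1,\mathbf X)\in\mathcal C_+$. Since $\mathbf c(1)=\mathbf p_u$, we have $X_{uu}=0$ and $X_{vv}=D_{uv}$. Positive semidefiniteness forces $X_{uv}=0$. Therefore
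$$y_{uv}=X_{uu}+X_{vv}-2X_{uv}=D_{uv}.\qquad∎$$

#### A.1.2 Lateration and seeds

**Lemma 3.** *Let the points $\mathbf p_i$, $i\in I$, be affinely independent and correctly placed. Almost surely, lateration of $v$ from $I$ succeeds exactly when its $d$ measurements are clean, and then places $v$ correctly.*

*Proof.* Almost surely $\mathbf c$ is not in the affine hull of these points. The linear system is then nonsingular, and clean measurements give the true position.

Conversely, an accepted position corresponds to a point $\mathbf x$ with $\|\mathbf x-\mathbf p_i\|^2=y_{iv}$ for $i\in I$ and $\|\mathbf x-\mathbf c\|=\|\mathbf p_v-\mathbf c\|$. The first $d$ equations have at most two solutions, which do not depend on $\mathbf c$. For a solution $\mathbf x\ne\mathbf p_v$, the last equation confines $\mathbf c$ to a hyperplane. ∎

**Lemma 4.** *A passing seed is a certificate on $I\times J$, and its anchor Gram block is $\mathbf W^{-1}$. If $(\mathbf P,\mathbf c)$ is generic, every seed without outliers passes.*

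*Proof.* Let $\mathbf B=[\mathbf b_j]_{j\in J}$. By (S1), $\mathbf B$ has rank $d$ and
$$\begin{bmatrix}\mathbf W^{-1}&\mathbf B\\ \mathbf B^\top&\mathbf B^\top\mathbf W\mathbf B\end{bmatrix}$$
is a completion. In any completion, the column space of the anchor block $\mathbf A$ contains that of $\mathbf B$, so $\mathbf A$ is invertible. The rank bound forces the target block to be $\mathbf B^\top\mathbf A^{-1}\mathbf B$. Thus $\mathbf A^{-1}$ solves the equations in (S1), whose solution is unique.

Suppose that $\mathbf y$ has a realization in $\mathbb R^{d-1}$, with anchor $i_0$ at the origin, the other anchors at $\mathbf a_i$, and the targets at $\mathbf x_j$. Then
$$\mathbf u_j=(\|\mathbf a_i\|^2-2\langle\mathbf a_i,\mathbf x_j\rangle)_i,\qquad y_{i_0j}=\|\mathbf x_j\|^2 .$$
If the $d-1$ vectors $\mathbf a_i$ are dependent, the $\mathbf u_j$ satisfy a common affine equation. Otherwise $y_{i_0j}$ is a fixed quadratic polynomial in $\mathbf u_j$. Both cases contradict (S2).

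For a clean seed, the true $\mathbf A^{-1}$ satisfies the equations in (S1). As a target ranges over $\mathbb R^d$, both $\mathbf b_j$ and $(\mathbf u_j,y_{i_0j})$ cover open subsets of $\mathbb R^d$. Distinct monomials are linearly independent on an open set. So the two rank conditions hold for some choice of targets, and hence generically. ∎

#### A.1.3 Independence of planar angles

Here we assume the hypotheses of Theorem 4. All constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute. Let $\mathcal Q$ consist of the quadratic polynomials $r_u(\mathbf c)$ for $u\in[N]$ and $\Delta_e(\mathbf c)$ for the outliers $e$. We restrict them to the lines
$$\mathbf c=(t,\beta+\sigma t),\qquad(\sigma,\beta)\in[-1,1]\times[-2,2].$$

**Lemma 5.** *There is $\delta=2^{-O(L)}$ such that the following holds outside a set of $(\sigma,\beta)$ of measure $2^{-5L}$. All members of $\mathcal Q$ are quadratic in $t$, with leading coefficients of modulus at least $\delta$. Their $2|\mathcal Q|$ complex roots have modulus at most $1/\delta$ and mutual distances at least $\delta$.*

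*Proof.* For $e=uv$, use orthonormal coordinates centered at the midpoint of $\mathbf p_u\mathbf p_v$, with the first axis along this segment. Then
$$\Delta_e=4(y_e-D_e)x_1^2+4y_ex_2^2-y_e(y_e-D_e).\tag{1}$$
For an outlier, this defines a nondegenerate conic with foci $\mathbf p_u,\mathbf p_v$. Different outliers thus give different irreducible conics. Each $r_u$ defines the two isotropic complex lines through $\mathbf p_u$. So the members of $\mathcal Q$ are squarefree and pairwise coprime. Their leading coefficients, discriminants and pairwise resultants in $t$ are therefore nonzero polynomials in $(\sigma,\beta)$, of bounded degree.

The coefficients of each such polynomial depend polynomially on at most four points and two values $y_e$. By the above, they can all vanish only if one of the quantities $D_{ij}$, $y_e$, $y_e-D_e$ involved vanishes. Applying (F3) to the product of these quantities bounds the coefficient norm below by $2^{-O(L)}$. By (F4), all $O(N^4)$ polynomials have modulus at least $2^{-O(L)}$ outside a set of measure $2^{-5L}$. The restricted quadratics have bounded coefficients, so the bounds on their roots follow. ∎

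Let $\varphi_u=\arg(\mathbf p_u-\mathbf c)$. The *basic angles* at $\mathbf c$ are the $\varphi_u$, together with the $\theta_e$ for outliers with $\Delta_e>0$.

**Lemma 6.** *For $R\ge2$ there is $b=\operatorname{poly}(L,\log R)$ such that, outside a subset of the unit disc of area $2^{-4L}$, every nontrivial integer combination of the basic angles with coefficients bounded by $R$ has distance at least $2^{-b}$ from $2\pi\mathbb Z$.*

*Proof.* For each $\sigma$, the map $(t,\beta)\mapsto\mathbf c$ preserves area, and its image of $[-1,1]\times[-2,2]$ covers the disc. By Fubini's theorem, it suffices to bound the measure of bad $t\in[-1,1]$ by $2^{-5L}$ on each line allowed by Lemma 5.

The real roots cut such a line into $O(N^2)$ intervals. On each interval, the basic angles form a fixed list of smooth functions $\psi_1,\dots,\psi_M$ with $M\le N^2$. Put $g_j=\psi_j'$. For an integer vector $\mathbf k\ne0$ with entries bounded by $R$, let $\Psi=\sum_jk_j\psi_j$ and $f=\Psi'$.

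*Step 1: $f$ is large near some complex root.* The function $\varphi_u'$ is rational, with simple poles of residue $\pm\mathrm i/2$ at the roots of $r_u$. Also,
$$\theta_e'=\frac{a_e\Delta_e'-2a_e'\Delta_e}{8r_ur_v\sqrt{\Delta_e}}.\tag{2}$$
At a root $\tau$ of $\Delta_e$ we have $a_e^2=4r_ur_v$. By Lemma 5, the numerator therefore has modulus at least $2^{-O(L)}$ at $\tau$. The denominator is at most $2^{O(L)}|t-\tau|^{1/2}$ nearby. So there is $\delta_1=2^{-O(L)}$, with $\delta_1<\min(\delta,1)/10$, such that $|\theta_e'|\ge1$ within distance $\delta_1$ of $\tau$.

If some $\theta_e$ has a nonzero coefficient in $\Psi$, let $\tau$ be a root of $\Delta_e$. Consider any square centered at $\tau$ of side at most $\delta_1$. Analytic continuation around it changes the sign of $\theta_e'$ and fixes every other $g_j$. So $f$ changes by at least $2$.

Otherwise, let $\tau$ be a root of some $r_u$ for which $\varphi_u$ has a nonzero coefficient. The integral of $f$ around such a square then has modulus at least $\pi$. In both cases, starting from any branch, we have $|f|\ge1$ at some point of one full circuit.

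*Step 2: propagation.* The same two arguments show that the $g_j$ are linearly independent. Let $W_j$ be the Wronskian of $g_1,\dots,g_j$, with $W_0=1$.

Let $\Pi$ be the product of the members of $\mathcal Q$. By (2) and induction, $g_j^{(i)}$ is a polynomial of degree $O((i+1)N^2)$, divided by $\Pi^{i+1}$, times a factor $1$ or $\sqrt{\Delta_e}$ that depends only on $j$. So $W_j^2$ is a nonzero rational function of degree $\operatorname{poly}(N)$. It follows that
$$\rho_j:=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}}=\sum_{z\in Z}\frac{\alpha_{jz}}{t-z},\qquad |Z|+\sum_{j,z}|\alpha_{jz}|\le\operatorname{poly}(N).$$
We take one finite set $Z\subset\mathbb C$ that serves all the intervals and contains all roots of $\Pi$. It does not depend on $\mathbf k$.

Let $f_j$ be the Wronskian of $g_1,\dots,g_j,f$ divided by $W_j$. Then $f_0=f$ and $f_M=0$, and Jacobi's Wronskian identity gives
$$f_{j-1}'=\rho_jf_{j-1}+f_j .$$
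The vector $\mathbf v=(\delta^{-j}f_j)_{0\le j<M}$ therefore satisfies
$$\|\mathbf v'\|_\infty\le\big(\delta+\max_j|\rho_j|\big)\|\mathbf v\|_\infty .$$
On a segment of length $O(1/\delta)$ at distance at least $2^{-O(L)}$ from $Z$, we have $\int|dt|/|t-z|=O(L)$ for each $z\in Z$. By Gronwall's inequality, $\|\mathbf v\|_\infty$ changes along it by a factor of at most $2^{\operatorname{poly}(L)}$.

Call $t_0\in[-1,1]$ *admissible* if its distance from $Z$ is at least $2^{-5L-2}/|Z|$. The other points have measure at most $2^{-5L-1}$. By pigeonhole, the square in Step 1 can be chosen at distance at least $\delta_1/(10|Z|)$ from $Z$. An admissible $t_0$ can be joined to a corner by three segments at distance $2^{-O(L)}$ from $Z$. To do so, shift the straight segment sideways by less than half the distance of its endpoints from $Z$, choosing the shift by pigeonhole, and reconnect the endpoints.

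Following this path and then the square, Step 1 gives $\|\mathbf v(t_0)\|_\infty\ge2^{-\operatorname{poly}(L)}$.

*Step 3: small values are rare.* At an admissible $t_0$, the $\rho_j$ and their first $M$ derivatives are at most $2^{\operatorname{poly}(L)}$. Each $f_j(t_0)$ is thus a combination of $f(t_0),\dots,f^{(j)}(t_0)$ with coefficients at most $2^{\operatorname{poly}(L)}$. Together with Cauchy's estimates for the $g_j$, this gives $K=\operatorname{poly}(L)$ such that $2^{-K}<\operatorname{dist}(t_0,Z)$ and
$$\max_{1\le j\le M}|\Psi^{(j)}(t_0)|\ge2^{-K},\qquad \max_{1\le j\le M+1}|\Psi^{(j)}(t)|\le R2^K\quad\text{for }|t-t_0|\le2^{-K}.$$

Divide $[-1,1]$ into $O(R4^K)$ pieces of length at most $2^{-2K-1}/R$. On a piece containing an admissible point, $\Psi$ varies by less than $1$, and one derivative of order between $1$ and $M$ has modulus at least $2^{-K-1}$ throughout. For $b>K+1$, apply (F5) and sum over the pieces and over $\mathbf k$. The bad admissible points have measure
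$$O\Big(R4^K(2R+1)^{N^2}N^2\,2^{(K+1-b)/N^2}\Big).$$
This is at most $2^{-5L-1}$ for a suitable $b=\operatorname{poly}(L,\log R)$. ∎

### A.2 Proof of main results

**Proof of Theorem 1.** Suppose that $H$ contains an outlier. The set of $\mathbf c$ that give a certificate on $H$ is semialgebraic, and has empty interior by Lemma 2. By (F1), a nonzero polynomial vanishes on it. Take the product of these polynomials over all such $H$. Off its zero set, every $H$ carrying a certificate is clean. The corresponding submatrix of $\mathbf X^\star$ is then a completion, hence the only one. ∎

**Proof of Theorem 2.** Almost surely, $(\mathbf P,\mathbf c)$ is generic. The clean measurements and the central row form the cone over $\Gamma$. By [25, Corollary 10], this cone is generically globally rigid in $\mathbb R^d$ exactly when $\Gamma$ is so in $\mathbb R^{d-1}$. By [13], if a graph is not generically globally rigid, then none of its generic frameworks is globally rigid. This proves part 2.

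In part 1, it follows that $\mathcal X_\Gamma$ has one element. It remains to show that $\mathbf y$ is not flat on $\Gamma$. Let $V_k\subseteq\mathbb C^\Gamma$ be the Zariski closure of the squared length vectors of $k$-dimensional configurations. These varieties are defined over $\mathbb Q$, and
$$V_{k+1}=\overline{V_k+V_1},\qquad V_{N-1}=\mathbb C^\Gamma .$$
If $\mathbf y$ were flat, genericity of $\mathbf P$ would give $V_d=V_{d-1}$. The recursion would then give $V_{d-1}=\mathbb C^\Gamma$, so that
$$|\Gamma|=\dim V_{d-1}\le(d-1)N-\tbinom d2 .$$
However, a generically globally rigid graph in $\mathbb R^{d-1}$ on at least $d+1$ vertices remains rigid after deleting any edge [12]. It therefore has more than $(d-1)N-\binom d2$ edges, a contradiction.

So $\Gamma$ carries a certificate and Algorithm 1 does not fail. Its output is correct by Theorem 1. ∎

**Proof of Theorem 3.** In part 1, $\mathbf E$ and $\mathbf r$ determine the Gram matrix of the anchors, and Lemma 3 gives the claim.

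In part 2, all placements are almost surely correct by Theorem 1 and Lemmas 3 and 4. We show that every node is placed. Let $s=\lfloor(m-d)/2\rfloor$. A given target is clean on a uniformly random set of $d$ anchors with probability at least
$$\prod_{i=0}^{d-1}\frac{m-s-i}{m-i}\ge2^{-d}.$$
Hence some $I$ has at least $2^{-d}n\ge dm$ common clean targets. If every block contained fewer than $\nu$ of them, their number would be less than $2^{-d-1}n+\nu$. This is at most $2^{-d}n$, since $\nu\le d^2\le dm$. So one of the tested seeds for this $I$ passes, and Step 2 succeeds.

Let $T$ be the set of targets placed in Step 2. After the first sweep, each unplaced anchor has at most $d-1$ clean entries in $T$. Since $|T|>(d-1)m$, some target in $T$ has all its clean anchors placed. So at least $m-s$ anchors are placed. Every target then has at least $m-2s\ge d$ clean placed anchors, and the second sweep places all targets. The third sweep places all anchors.

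For sharpness, let $\mathbf P$ be generic. A node with only $d-1$ clean entries can be reflected in the hyperplane through $\mathbf c$ and its clean neighbors. This settles the column bound in part 1 and the row bound in part 2.

Finally, suppose that $s>(m-d)/2$ outliers per column are allowed in part 2. Set aside $d-1$ anchors, and split the others into two groups of size at most $s$. Erase the entries between the first group and one half of the targets, and between the second group and the other half. The $d-1$ anchors now separate $\Gamma$, so one side can be reflected in the hyperplane through them and $\mathbf c$. ∎

**Proof of Theorem 4.** Set $R=2^{N^2}N$, and take $b$ from Lemma 6 with coefficient bound $NR$. Set $S=2^{b+3}N^2R$. A lattice vector is *short* if its norm is at most $R$.

By (1), each $\Delta_e$ has a Hessian eigenvalue $8y_e\ge2^{-L}$. By (F4), outside a set of area $2^{-4L}$, all $r_u$ and $|\Delta_e|$ are at least $2^{-O(L)}$. Exclude this set and that of Lemma 6. Together they have probability at most $2^L\cdot2\cdot2^{-4L}\le2^{-L}$. Step 1 can then be carried out from $\operatorname{poly}(L)$ bits of the data, and by (1) it discards no clean edge. Let $\ell<N^2/2$ be the number of remaining pairs.

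For the analysis, orient each clean edge $e$ from $u$ to $v$ so that $\theta_e\equiv\varphi_v-\varphi_u\pmod{2\pi}$. For an integer vector $\mathbf k$, let $(\partial\mathbf k)_u$ be its net inflow at $u$ along clean edges. Then
$$\sum_ek_e\theta_e\equiv\sum_{e\notin\Gamma}k_e\theta_e+\sum_u(\partial\mathbf k)_u\varphi_u\pmod{2\pi}.\tag{3}$$
A short vector satisfies
$$\Big|\sum_ek_e\theta_e-2\pi k_0\Big|\le2\pi(\ell+1)R/S<2^{-b}.$$
By Lemma 6, all coefficients on the right of (3) vanish. Thus $\mathbf k$ lies in the cycle space of the oriented graph $\Gamma$. Moreover, $k_0=\sum_ek_e\theta_e/2\pi$, so independent short vectors have independent $\mathbf k$-parts.

Conversely, let $g$ be the dimension of this cycle space. The fundamental cycles give $g$ independent lattice vectors of norm at most $2N$. By [19, Proposition 1.12], the first $g$ vectors of a reduced basis then have norm at most $2^{\ell/2}\cdot2N\le R$. Hence $\mathcal Z$ is exactly the cycle space. Its support is the set of edges on cycles of $\Gamma$.

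If $\Gamma$ is 2-connected, this support is $\Gamma$. Orient one edge $e_0$ arbitrarily, which fixes a global reflection. For each other edge $e$, find a cycle through $e_0$ and $e$. Up to scale, one vector of $\mathcal Z$ is supported on this cycle, and its signs determine the orientation of $e$.

Adding the signed angles along a spanning tree now gives all $\varphi_u$, up to a common rotation and the chosen reflection. Output $\sqrt{r_u}(\cos\varphi_u,\sin\varphi_u)$ for each $u$. All steps run in polynomial time, and $\operatorname{poly}(L)$ bits give accuracy $2^{-L}$. ∎

**Proof of Theorem 5.** By a union bound, it suffices to treat one $H$ with $\mathcal K_H\neq\emptyset$. Restrict $\mathbf y$ to $H$ and define
$$\Phi(\mathbf P,\mathbf y,\mathbf c)=\operatorname{dist}_\infty\big((\mathbf y,\mathbf r(\mathbf c)),\mathcal K_H\big),\qquad \xi(\mathbf P,\mathbf y)=\max_{e\in H}|y_e-D_e| .$$
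The decoder can use $H$ only if $\Phi\le2\eta$, so we may confine $\mathbf y$ to a fixed cube. For $\rho\in[0,1]$, the function
$$\Phi^*(\mathbf P,\mathbf y,\mathbf c,\rho)=\max_{\|\mathbf z\|\le1}\Phi(\mathbf P,\mathbf y,\mathbf c+\rho\mathbf z)$$
is continuous and semialgebraic on a compact set. By Lemma 2, it vanishes only where $\rho\xi=0$. Hence (F3) gives $\rho\xi\le C_1(\Phi^*)^{2\gamma_1}$, with constants depending only on $\mathcal K_H$.

*Case 1: $\xi>\eta^{\gamma_1}$.* Let $U$ be the set of $\mathbf c$ in the unit ball with $\Phi\le2\eta$. By the last inequality, every ball inside $U$ has radius $O(\eta^{\gamma_1})$. So every point of $U$ is within $O(\eta^{\gamma_1})$ of its boundary. The sets $U$ form a single semialgebraic family in $(\mathbf P,\mathbf y,\eta)$, so this boundary lies in the zero set of a nonzero polynomial of bounded degree. By (F4), the decoder can use $H$ with probability $O(\Lambda\eta^{\gamma_1})$.

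*Case 2: $\xi\le\eta^{\gamma_1}$.* Any library element used is within $2\eta+\eta^{\gamma_1}$ of the exact measurements of $\mathbf X^\star$. Consider the pairs $(\hat{\mathbf X},\mathbf X)$ in which $\hat{\mathbf X}$ completes an element of $\mathcal K_H$, and $\mathbf X\succeq0$ has rank at most $d$ and diagonal entries at most $4$. They form a compact semialgebraic set. On it, equal measurements imply $\hat{\mathbf X}=\mathbf X$, by uniqueness of the completion. Applying (F3) once more gives
$$\|\hat{\mathbf X}-\mathbf X^\star\|_2\le C_2(2\eta+\eta^{\gamma_1})^{\gamma_2}.$$
Taking $\gamma$ small enough and $C$ large enough covers both cases. ∎
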